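# The Simplest Matrix That Recovers the Simplest Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a $d\times n$ binary matrix with $d<n$, and let $K^*(A)$ be the level of Kolmogorov complexity up to which every real input $x$ is the simplest solution of $Az=Ax$. Up to a constant, this level is at most the complexity of $A$ itself, and arguments based on the simplest null vector certify at most half of that. We ask whether a matrix can recover everything simpler than itself, and we show that it can. For $1\le s\le\log m$ and $n$ at most quasi-polynomial in $m$, we give a polynomial-time map from $m$-bit strings $w$ to binary matrices $A_w$ with $(2+o(1))sm/\log m$ rows such that $K^*(A_w)\ge\frac{s}{s+1}K(w)-O(m/\log m)$ for every $w$. A slower algorithm achieves $K^*(A_w)=K(w)+O(\log n)$ with $(4+o(1))m/\log m$ rows. The constant 4 is optimal when $n/d\to\infty$.

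## I. INTRODUCTION

When a linear system has fewer equations than unknowns, some rule must select one of its solutions. Donoho, Kakavand and Mammen [1] proposed selecting the solution with the shortest program. They proved that for most $d\times n$ binary matrices this rule returns every real input of complexity up to about $d/2$. They also found that several easily described matrices, including matrices of Walsh functions, fail on very simple inputs, and they suspected that no simply described matrix succeeds. Later work [2], [3] developed the rule for quantized signals and noisy measurements.

A random binary matrix takes $dn$ bits to describe, far more than the inputs it is shown to recover. Some cost is unavoidable. A null vector can be computed from the matrix, so a matrix with a $k$-bit description always confuses two inputs of complexity at most $k+O(1)$. This leads to our question: *can a matrix recover every input that is simpler than the matrix itself?*

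One might expect to lose a factor of two. The analysis in [1] reaches half the complexity of the simplest null vector, just as sparse recovery reaches half the weight of the sparsest null vector. Likewise, universal hashing spends $2k$ random bits to separate $2^k$ points.

We show that this factor can be removed. For any $m=o(d\log d)$, with $n$ at most quasi-polynomial in $m$, every $m$-bit string $w$ can be turned in polynomial time into a binary matrix with $d$ rows whose recovery level is the complexity of $w$, to within $o(m)$. Without the time bound the error is $O(\log n)$, and the range extends to $m=(\frac14-o(1))d\log d$, beyond which no binary matrix with $n/d\to\infty$ can go. The main new ingredient is a product theorem for tangencies of polynomials. It allows a hash function to be cut into many short pieces, which Walsh functions then pack into few binary rows.

Section II fixes the definitions and quotes two tools. Section III gives the polynomial-time construction and a converse. Section IV makes the description length and the number of rows optimal simultaneously. Section V compares the results with earlier work.

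## II. PRELIMINARIES

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. As in [1], $K(\cdot)$ is prefix Kolmogorov complexity conditional on $n$; see [4] for background. A vector in $\mathbb R^n$ is printed as a list of signed, terminating binary expansions, and it has infinite complexity if there is no such list. The set

$$\mathcal B_k=\{x\in\mathbb R^n:K(x)\le k\}$$

has at most $2^k$ elements, and it can be enumerated given $k$ and $n$.

The *minimum Kolmogorov complexity solution* (MKCS) of $y=Ax$ is a vector $z$ of least complexity with $Az=y$. However ties are broken, MKCS returns every input in $\mathcal B_k$ if and only if $A$ is injective on $\mathcal B_k$. The quantity studied in [1] can therefore be defined as follows.

*Definition 1:* The *recovery level* $K^*(A)$ is the largest $k$ such that $A$ is injective on $\mathcal B_k$.

Let $\kappa(A)$ be the least complexity of a nonzero null vector of $A$. For a binary matrix with $d<n$,

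$$\tfrac12\kappa(A)-O(1)\le K^*(A)\le\kappa(A)+O(1)\le K(A)+O(1).\tag{1}$$

The first inequality is Lemma 1 of [1]. The second holds because a null vector has the same output as $0$. The third holds because an integer null vector can be computed from $A$.

We use two published algorithms. The first constructs the field with $p^h$ elements deterministically, in time polynomial in $p$ and $h$ [5]. The second is the strong extractor of Raz, Reingold and Vadhan [6], from which we need only the following consequence. For integers $k_0\le n_0$ and $0<\epsilon<1$, there is a polynomial-time map

$$E:\{0,1\}^{n_0}\times\{0,1\}^\tau\to\{0,1\}^\nu,\qquad \nu=k_0-2\log(1/\epsilon)-O(1),\quad \tau=O(\log^3(n_0/\epsilon)),$$

such that for every $J\subseteq\{0,1\}^{n_0}$ with $|J|\ge2^{k_0}$, the pairs $(\omega,E(j,\omega))$ with $j\in J$ and $\omega\in\{0,1\}^\tau$ cover at least a fraction $1-\epsilon$ of $\{0,1\}^\tau\times\{0,1\}^\nu$.

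Throughout, $c\ge1$ is a fixed integer. Implied constants and $o(1)$ terms may depend on $c$ and on the universal machine.

## III. RECOVERY FOR MATRICES THAT CAN BE QUICKLY GENERATED

*Theorem 1:* Let $m\to\infty$, let $\log n\le(\log m)^c$, and let $s$ be an integer with $1\le s\le\log m$. An algorithm running in time polynomial in $m+n$ maps each $w\in\{0,1\}^m$ to a matrix $A_w\in\{0,1\}^{d\times n}$, where

$$d=(2+o(1))\frac{sm}{\log m},$$

with the following properties.

(i) For every finite $X\subset\mathbb R^n$, at most $|X|^{1+1/s}\,2^{O(m/\log m)}$ of the strings $w$ give a matrix that is not injective on $X$.

(ii) If $d<n$, then for every $w$,

$$\frac{s}{s+1}K(w)-O\!\left(\frac m{\log m}\right)\le K^*(A_w)\le K(w)+O(\log m).$$

For example, $s=\lfloor\frac13\log m\rfloor$ gives fewer than $m$ rows. So $d$ coin tosses produce, with high probability, a matrix with $d$ rows and recovery level $d-O(d/\log d)$. More generally, if $m=o(d\log d)$, we can let $s\to\infty$ within a budget of $d$ rows and obtain $K^*(A_w)=K(w)+o(m)$.

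The proof uses six lemmas. The first two reduce the theorem to counting over a finite field.

*Lemma 1:* Suppose $A_w$ is computable from $w\in\{0,1\}^m$, $n$ and $O(\log m)$ further bits that do not depend on $w$. Let $1\le\alpha\le2$ and $0\le\Delta\le m$. Suppose that for each finite $X$, at most $|X|^\alpha2^\Delta$ strings $w$ give a matrix that is not injective on $X$. Then $K(w)\le\alpha K^*(A_w)+\Delta+O(\log m)$ for every $w$.

*Proof:* Put $k=K^*(A_w)+1$. We may assume $k\le m$, since $K(w)\le m+O(\log m)$. The strings whose matrices are not injective on $\mathcal B_k$ can be enumerated from $n$ and $O(\log m)$ bits. There are at most $2^{\alpha k+\Delta}$ of them, and $w$ is described by its position in the enumeration. ∎

*Lemma 2:* For every finite nonempty $X\subset\mathbb R^n$ and every prime $p$, there is a set $\tilde X\subset\mathbb F_p^n$ with $|\tilde X|\le2|X|-2$ such that every integer matrix that is injective modulo $p$ on $\tilde X$ is injective on $X$.

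*Proof:* Choose a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that sends the distinct coordinates occurring in $X$ to distinct integers. Applied coordinatewise, it commutes with integer matrices. We may therefore assume $X\subset\mathbb Z^n$.

We use induction on $|X|$, taking $\tilde X=\emptyset$ when $|X|=1$. For $|X|\ge2$, translate $X$ and divide by a power of $p$ so that it meets $u\ge2$ residue classes, in subsets $X_1,\dots,X_u$. Neither operation affects injectivity. Let $\tilde X$ consist of the $u$ residues together with $\tilde X_1,\dots,\tilde X_u$. Its size is at most $u+2|X|-2u\le2|X|-2$. A matrix that is injective on $\tilde X$ separates different classes and is injective within each class. ∎

In the next three lemmas, $\mathbb F_q$ has characteristic $p$, and $1\le s<L\le p$. A *jet* is a point $P=(t,a_0,\dots,a_{s-1})\in\mathbb F_q^{s+1}$. A polynomial $F\in\mathbb F_q[Y]$ *passes through* $P$ if $F^{(j)}(t)=a_j$ for all $j<s$. Two polynomials pass through the same jet at $t$ exactly when they are congruent modulo $(Y-t)^s$.

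Lemma 3 is essentially known. It is a finite-field form of Zahl's bound on higher-order tangencies [7], and the argument is the one behind the expanders of Kalev and Ta-Shma [8]. We prove the form that we need.

*Lemma 3:* Given $N$ distinct polynomials of degree less than $L$, at most $((s+1)LN)^{1+1/s}$ jets have two or more of them passing through.

*Proof:* Suppose there are $M\ge1$ such jets, and put $D=(s+1)M^{1/(s+1)}$. There are more than $M$ monomials in $s+1$ variables with all exponents at most $M^{1/(s+1)}$. Hence some nonzero polynomial of degree at most $D$ vanishes on all $M$ jets.

Repeatedly delete a polynomial that passes through at most $LD$ of the remaining jets, and delete those jets with it. If all jets disappear, then $M\le NLD$, which is the required bound.

Suppose instead that a nonempty set $\mathcal P$ of jets survives. At least two surviving polynomials pass through each jet in $\mathcal P$, and each surviving polynomial passes through more than $LD$ jets in $\mathcal P$. Let $Q(Y,Z_0,\dots,Z_{s-1})$ be a nonzero polynomial of least degree vanishing on $\mathcal P$. For a surviving $F$, counting roots gives

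$$Q(Y,F,F',\dots,F^{(s-1)})=0.\tag{2}$$

Suppose that some $\partial Q/\partial Z_j$ is nonzero, and take the largest such $j$. Let the distinct surviving polynomials $F$ and $\tilde F$ pass through $P=(t,\dots)\in\mathcal P$. Let $\ell$ be the order of vanishing of $F-\tilde F$ at $t$. Then $s\le\ell<p$, so $(F-\tilde F)^{(i)}$ vanishes to order exactly $\ell-i\ge1$ for each $i<s$. The variables $Z_i$ with $i>j$ occur in $Q$ only through their $p$th powers, and $(F^{(i)})^p-(\tilde F^{(i)})^p$ vanishes to order at least $p>\ell$. Subtracting the two instances of (2) therefore gives

$$\frac{\partial Q}{\partial Z_j}(P)\,(F-\tilde F)^{(j)}\equiv0\pmod{(Y-t)^{\ell-j+1}}.$$

So $\partial Q/\partial Z_j$ vanishes on $\mathcal P$, which contradicts the minimality of $Q$.

Thus every $\partial Q/\partial Z_j$ is zero. Differentiating (2) now shows that $\partial Q/\partial Y$ vanishes on $\mathcal P$, so it is zero too. Then $Q$ is the $p$th power of a polynomial of smaller degree that vanishes on $\mathcal P$, again a contradiction. ∎

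A standard sampling argument turns this count into a moment bound.

*Lemma 4:* Let $|Z|\le N$. Assign to each $x\in Z$ a polynomial $F_x$ of degree less than $L$, so that no polynomial is used more than $q^{-s}N$ times. Let $Z_P$ be the set of $x$ for which $F_x$ passes through $P$. Then

$$\sum_P|Z_P|^{1+1/s}\le\Gamma N^{1+1/s},\qquad\Gamma=4+256(s+1)^2L^2s\log q.$$

*Proof:* Put $\theta=q^{-s}N$. Since $\sum_P|Z_P|\le qN$, the jets with $|Z_P|<4\theta$ contribute at most $(4\theta)^{1/s}qN\le4N^{1+1/s}$.

Now let $4\theta\le\mu\le N$, and draw two batches of $\lceil N/\mu\rceil$ independent uniform elements of $Z$. Suppose $|Z_P|\ge\mu$. The first batch meets $Z_P$ with probability at least $1-e^{-1}$. Given such an element, at least $3\mu/4$ elements of $Z_P$ have a different polynomial, and the second batch contains one of them with probability at least $1-e^{-3/4}$. So two distinct sampled polynomials pass through $P$ with probability more than $1/4$.

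The sample has at most $4N/\mu$ elements. By Lemma 3, the number of jets with $|Z_P|\ge\mu$ is therefore at most $64(s+1)^2L^2(N/\mu)^{1+1/s}$. Those with $\mu\le|Z_P|<2\mu$ contribute at most $256(s+1)^2L^2N^{1+1/s}$. Summing over the at most $s\log q$ values $\mu=4\theta,8\theta,\dots$ completes the proof. ∎

The next lemma is the central step. It shows that the exponent $1+1/s$ survives when many tangency tests are combined, each with its own parameter and its own group of coordinates. Some hypothesis is needed: if two independent tests read disjoint coordinates, $N$ vectors can defeat on the order of $N^2$ parameter pairs.

*Lemma 5:* Let $B_1,\dots,B_G\subseteq[n]$ be groups of coordinates, each with a *level* in $[\nu]$. Let $X$ be a finite set of vectors, any two of which agree on at most $\eta G$ groups. For $x\in X$ and $i\in[G]$, let $F_{x,i}$ be a polynomial of degree less than $L$. It may depend on a parameter $t\in\mathbb F_q^G$, but only through the $t_j$ for groups of higher level than $B_i$. Assume that $F_{x,i}=F_{z,i}$ only if $x$ and $z$ agree on $B_i$.

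Call $t$ *bad* if some distinct $x,z\in X$ satisfy

$$F_{x,i}\equiv F_{z,i}\pmod{(Y-t_i)^s}\quad\text{for all }i.\tag{3}$$

The number of bad $t$ is at most

$$|X|^{1+1/s}\,(GL\Gamma)^{O(G)}\,q^{(2\nu+2s+1)\eta G+2s}.$$

*Proof:* Let $x\in Z\subseteq X$. Call a group *light* for $x$ in $Z$ if at most $q^{-s}|Z|$ elements of $Z$ agree with $x$ on it, and *heavy* otherwise. Call $x$ *exceptional* in $Z$ if more than $\eta G$ groups are heavy for it.

Each group has fewer than $q^s$ heavy values, and an element of $X$ is determined by its values on $\lfloor\eta G\rfloor+1$ groups. Hence any set $Z$ has at most

$$\Lambda=2^Gq^{s(\eta G+1)}$$

exceptional elements.

For each bad $t$, fix a pair $x,z$ satisfying (3). We produce a *record* of $t$ by opening the groups one at a time. Initially $Z=X$, and both $x$ and $z$ are *active*.

Before each step, deactivate any active element that is exceptional in $Z$. Stop if no element is active or all groups are open. Otherwise consider the unopened groups of the highest remaining level, and do one of the following.

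- *Type 1.* If one of these groups, $B_i$, is light for every active element, open it. Record $i$ and the jet $P$ at $t_i$ shared by $F_{x,i}$ and $F_{z,i}$. Replace $Z$ by the set of $u\in Z$ for which $B_i$ is light in $Z$ and $F_{u,i}$ passes through $P$.
- *Type 2.* Otherwise open any one of these groups, $B_i$. Record $i$ and $t_i$, and leave $Z$ unchanged.

The active elements stay in $Z$, so $Z$ is never empty. When $B_i$ is opened, the parameters of all higher levels are already in the record, and they determine every $F_{u,i}$. By induction, each initial part of the record determines the corresponding set $Z$.

At any step, at most $2\eta G$ groups are heavy for some active element. A step of type 2 can thus occur only when at most $2\eta G$ groups of the current level remain unopened. There are at most $2\nu\eta G$ such steps in all.

We now count records. The sequence of opened groups and step types can be chosen in at most $(2G)^{G+1}$ ways. Fix this sequence, and consider the sum of $|Z|^{1+1/s}$ over all partial records of a given length. It starts at $|X|^{1+1/s}$. A step of type 2 multiplies it by at most $q$. A step of type 1 multiplies it by at most $\Gamma$, by Lemma 4 applied to the light elements with $N=|Z|$. Since every final set $Z$ is nonempty, the number of records is at most

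$$(2G)^{G+1}\,\Gamma^G\,q^{2\nu\eta G}\,|X|^{1+1/s}.$$

It remains to count the bad $t$ with a given record. If all groups were opened, there is only one. Otherwise each of $x$ and $z$ is exceptional in one of at most $G+1$ sets determined by the record. This leaves at most $((G+1)\Lambda)^2$ pairs.

Given the pair, choose the $t_i$ in decreasing order of level. If $x$ and $z$ differ on $B_i$, then $t_i$ is a root of the known nonzero polynomial $F_{x,i}-F_{z,i}$, so it has fewer than $L$ possible values. There are at most $\eta G$ other groups. Hence each pair accounts for at most $L^Gq^{\eta G}$ values of $t$. Multiplying the three counts proves the lemma. ∎

The last lemma uses Walsh functions to make one binary row carry many bits. The triangular device comes from the coin-weighing matrices of Lindström [9] and Cantor and Mills [10], in the Fourier form due to Bshouty [11].

*Lemma 6:* Let $p<2^{ab}$ be an odd prime, and let $\mathcal S$ be the family of subsets of $[\nu]$ with more than $b$ elements. For $S\in\mathcal S$, let the sets $B_S\subseteq[n]$ be disjoint, and let $M_S$ be a matrix over $\mathbb F_p$ with $H$ rows and with columns indexed by $B_S$. One can construct, in time polynomial in its size, a binary $Ha2^\nu\times n$ matrix $A$ such that for $x\in\mathbb F_p^n$, the vector $Ax$ determines

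$$M_T\,x_{B_T}+C_T\,x\qquad(T\in\mathcal S).$$

Here the matrix $C_T$ depends only on the $M_S$ with $S\supsetneq T$.

*Proof:* Let $S\in\mathcal S$ and $0\le u<2^b$. The set $S$ has $2^{|S|-1}\ge2^b$ subsets of even size. For $R\subseteq[\nu]$, let $f_{S,u}(R)=1$ if $R\cap S$ is among the first $u$ of them, and $f_{S,u}(R)=0$ otherwise. Consider the scaled Walsh coefficients

$$\phi_T(f)=2^{|T|-\nu}\sum_{R\subseteq[\nu]}(-1)^{|R\cap T|}f(R),$$

which are defined modulo $p$. Then $\phi_S(f_{S,u})=u$. If $T\not\subseteq S$, toggling an element of $T\setminus S$ shows that $\phi_T(f_{S,u})=0$.

Write the entries of the $M_S$ with $a$ digits in base $2^b$. For each row index $i\le H$ and digit position $0\le l<a$, form a block of $2^\nu$ rows indexed by $R$. Its column $j\in B_S$ is $f_{S,u}$, where $u$ is digit $l$ of $M_S(i,j)$. Columns outside all the $B_S$ are zero.

Apply $\phi_T$ to the output of each block and sum over $l$ with weights $2^{bl}$. The columns in $B_T$ contribute row $i$ of $M_Tx_{B_T}$. The only other columns that contribute are those in $B_S$ with $S\supsetneq T$. ∎

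We can now prove Theorem 1.

*Proof:* Deleting columns preserves (i), so in proving (i) we may assume $n\ge m$.

*Parameters.* Put

$$\lambda=\lceil\log m\rceil,\quad\eta=\lambda^{-2},\quad\nu=\lfloor\lambda-\sqrt\lambda\rfloor,\quad b=\lfloor\nu/2-\nu^{2/3}\rfloor,\quad L=2n.$$

By Chebyshev's inequality, the family $\mathcal S$ of Lemma 6 has $g=(1-o(1))2^\nu$ members. Let $a$ be the least integer with $2^{ab-1}\ge2n$. Find a prime $p$ between $2^{ab-1}$ and $2^{ab}$ by trial division; then $L<p\le4n^2$. Let $q=p^h$ with $h=\lceil\lambda^{c+1}/\log p\rceil$, so that $\log q=\Theta(\lambda^{c+1})$.

*Groups.* Take the extractor $E$ with $n_0=\lceil\log n\rceil$, $\epsilon=\eta/2$ and output length $\nu$. It has $k_0=\nu+O(\log\lambda)\le n_0$ and $\tau=O((\log\lambda)^3)$. Regard its inputs as column indices and its outputs as subsets of $[\nu]$.

Let $W$ be the least multiple of $2^\tau$ with $Wg\lfloor\log q\rfloor\ge m$, and put $G=Wg$. Since $2^\tau g\log q=o(m)$, we have $G\log q=(1+o(1))m$. Let $\omega_1,\dots,\omega_W$ list each string in $\{0,1\}^\tau$ equally often. Define $G$ groups

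$$B_{l,S}=\{j\in[n]:E(j,\omega_l)=S\}\qquad(l\in[W],\ S\in\mathcal S),$$

where $B_{l,S}$ has level $|S|$. Any set of at least $r=2^{k_0}$ coordinates misses at most $\epsilon W2^\nu\le\eta G$ groups.

*The matrix.* Encode $w$ injectively as $t\in\mathbb F_q^G$, using $\lfloor\log q\rfloor$ bits per coordinate. The matrix $A_w$ has two parts.

For the first part, let $V=(j^i)_{0\le i<r,\ j\in[n]}$ over $\mathbb F_p$. Any $r$ columns of $V$ are linearly independent. Replace each row of $V$ by the $ab$ rows formed by the binary digits of its entries. The output of these rows modulo $p$ determines $Vx$.

For the second part, identify the polynomials over $\mathbb F_q$ of degree less than $s$ with $\mathbb F_p^{sh}$. For each group $B_i$, let $M_i$ be the matrix of the $\mathbb F_p$-linear map

$$x_{B_i}\longmapsto\sum_{j\in B_i}x_jY^{s+j-1}\bmod(Y-t_i)^s.$$

For each $l\in[W]$, apply Lemma 6 with $H=sh$ to the disjoint groups $B_{l,S}$. Stack the $W$ resulting matrices.

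All of this takes polynomial time. The first part has $rab\le2^\nu\lambda^{O(1)}=o(m/\lambda)$ rows. Since $\log p=(1+o(1))ab$, the number of rows in the second part is

$$Wsha2^\nu=(1+o(1))\frac{sG\log q}{b}=(2+o(1))\frac{sm}{\log m}.$$

*Counting failures.* Regard the extra term $C_ix$ from Lemma 6 as a polynomial of degree less than $s$, and define

$$F_{x,i}=C_ix+\sum_{j\in B_i}x_jY^{s+j-1}.$$

This polynomial has degree less than $L$. It depends on $t$ only through groups of higher level, and its coefficients of degree at least $s$ determine $x_{B_i}$. Its remainder modulo $(Y-t_i)^s$ is $M_ix_{B_i}+C_ix$. Hence, if $A_wx=A_wz$ over $\mathbb F_p$, then $Vx=Vz$ and (3) holds.

Let $X\subset\mathbb F_p^n$, and partition it according to the value of $Vx$. Two distinct vectors in one part differ in more than $r$ coordinates, so they agree on at most $\eta G$ groups. Lemma 5 therefore applies to each part.

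We have $GL\Gamma=n^{O(1)}$ and $G\log n=O(m/\lambda)$. Also $((2\nu+2s+1)\eta G+2s)\log q=O(m/\lambda)$. Summing over the parts gives

$$\#\{w:A_w\text{ is not injective modulo }p\text{ on }X\}\le|X|^{1+1/s}\,2^{O(m/\log m)}.\tag{4}$$

Lemma 2 now gives (i). The lower bound in (ii) follows from (i) and Lemma 1. The upper bound follows from (1), since $K(A_w)\le K(w)+O(\log m)$. ∎

*A. Converse*

Inequality (1) shows that the description cannot be shortened. The next theorem limits the number of rows. Its proof combines the concentration argument of Erdős and Rényi for coin weighing [12] with a splitting of the null vector.

*Theorem 2:* If $d\to\infty$ and $n/d\to\infty$, then every $A\in\{0,1\}^{d\times n}$ has $K^*(A)\le(\frac14+o(1))d\log d$.

*Proof:* Put $u=\lfloor\min\{n/(2d),\sqrt{\log d}\}\rfloor$, $\ell=ud$ and $b=\lceil(\frac12\log\ell+5)/(2u-1)\rceil$. Let the first $2\ell$ coordinates of $x$ be independent and uniform on $\{0,\dots,2^b-1\}$, and let the rest be zero.

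Each coordinate of $Ax$ has variance at most $\ell4^b/6$. By Markov's inequality, at least half of these inputs satisfy $\|Ax-\mathbb EAx\|_1\le d2^b\sqrt\ell$. By comparison of volumes, this ball contains at most $(9\cdot2^b\sqrt\ell)^d$ integer points, which is less than $2^{2\ell b-1}$. So two inputs collide.

Their difference is a nonzero null vector $(v',v'',0)$, where $v'$ and $v''$ each have $\ell$ integer entries of absolute value less than $2^b$. The distinct inputs $(v',0,0)$ and $(0,-v'',0)$ have the same output. Each has complexity at most $\ell(b+1)+O(\log d)=(\frac14+o(1))d\log d$. ∎

Thus, when $n/d\to\infty$, the case $s=1$ of Theorem 1 attains the largest recovery level of any binary matrix, to first order, for most $w$. Its description is twice as long as that level. Letting $s$ grow slowly makes the description optimal to first order and costs a slowly growing factor in rows.

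## IV. RECOVERY FOR MATRICES WITH THE SHORTEST DESCRIPTION

If the generating algorithm may be slow, both optima can be reached together. We thin out the family with $s=1$ by random sampling, as in Newman's reduction of public randomness [13].

*Theorem 3:* Let $m\to\infty$ and $\log n\le(\log m)^c$. There is a computable map from $w\in\{0,1\}^m$ to $A'_w\in\{0,1\}^{d\times n}$, with $d=(4+o(1))m/\log m$, such that if $d<n$, then for every $w$,

$$K^*(A'_w)=K(w)+O(\log n)=K(A'_w)+O(\log n).$$

*Proof:* Apply Theorem 1 with $s=1$ to strings of length $m'=2m+\lceil c_1m/\log m\rceil$, where $c_1$ is a large constant. The resulting matrices have $(4+o(1))m/\log m$ rows. Let $p$ be the prime in that construction, so that $\log p=O(\log n)$. By (4), for any $X\subset\mathbb F_p^n$ of size $N\le2^m$, the fraction of these matrices that are not injective on $X$ is at most $N^22^{-2m}\le N2^{-m}$.

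Choose the $2^m$ matrices $A'_w$ independently and uniformly from this family. Let $\xi_X$ count the $w$ for which $A'_w$ is not injective on $X$. It is a sum of independent indicators with mean at most $N$, so $\mathbb E\,2^{\xi_X}\le e^N$. There are at most $p^{nN}$ sets of size $N$. The probability that one of them has $\xi_X\ge N(n\log p+4)$ is therefore at most $(e/16)^N$.

These probabilities sum to less than 1 over $N\ge1$. Hence some choice satisfies

$$\xi_X\le|X|(n\log p+4)\quad\text{for all }X\subset\mathbb F_p^n,$$

the bound being trivial for $|X|>2^m$. This is a finite condition, so exhaustive search finds the first such choice.

Lemma 2 and Lemma 1, with $\alpha=1$, give $K(w)\le K^*(A'_w)+O(\log n)$. By (1), $K^*(A'_w)\le K(A'_w)+O(1)\le K(w)+O(\log n)$. ∎

To state the answer in terms of $d$, fix $\delta>0$, and let $d<n$ with $n$ at most quasi-polynomial in $d$. For $d^\delta\le k\le(\frac14-\delta)d\log d$, apply Theorem 3 to an incompressible string of length $k+O(\log n)$ and pad with zero rows. Together with (1), this gives

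$$\min\{K(A):A\in\{0,1\}^{d\times n},\ K^*(A)\ge k\}=k+O(\log n).$$

By Theorem 2, when $n/d\to\infty$ no such matrix exists for $k\ge(\frac14+\delta)d\log d$.

## V. DISCUSSION AND CONCLUSION

The closest earlier constructions come from hashing. Almost universal linear hashing [14], [15] separates $2^k$ points with about $2k$ random bits and $2k$ binary rows. The lossless condensers of Guruswami, Umans and Vadhan [16] have linear versions, due to Cheraghchi [17] and to Kalev and Ta-Shma [8]. Run with error below $2^{-k}$, they also separate $2^k$ points. They then use about $(1+1/s)k$ random bits and on the order of $sk$ rows. This follows from Lemma 3 as well, and we do not claim it as new.

The table compares the leading terms needed for recovery level $k$, with $s$ fixed.

| Construction | Description length | Rows | Polynomial time |
|---|---|---|---|
| Random matrix [1] | $2kn$ | $2k$ | yes |
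| Universal hashing [14], [15] | $2k$ | $2k$ | yes |
| Multiplicity codes [8] | $(1+1/s)k$ | $(s+1)k$ | yes |
| Theorem 1 | $(1+1/s)k$ | $2(s+1)k/\log k$ | yes |
| Theorem 3 | $k$ | $4k/\log k$ | no |
| Lower bound, $n/d\to\infty$ | $k$ | $4k/\log k$ | – |

The logarithmic saving in rows is familiar from coin weighing [9]–[12], where the inputs form one known set such as $\{0,1\}^n$. Here it holds for every set, including the noncomputable family $\mathcal B_k$. Lemma 5 is what allows it to be combined with a short description. The guarantee also differs from that of universal compression [18], where fresh random bits serve one given input; here one matrix serves all simple inputs.

The results show where the analogy with sparsity drawn in [1] ends. Uniform sparse recovery always stops at half the weight of the sparsest null vector. For complexity, both ends of (1) occur.

- The matrices of Theorem 3 have $K^*=\kappa+O(\log n)$.
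- For the other end, take $s=1$ in Theorem 1, with $K(w)\ge m$ and $n/d\to\infty$. Part (i) with $X=\{0,v\}$ shows that any nonzero null vector $v$ determines $w$ up to $O(m/\log m)$ bits. Hence $\kappa(A_w)=(1+o(1))m$, while Theorems 1 and 2 give $K^*(A_w)=(\frac12+o(1))m$.

In summary, the suspicion in [1] is correct to the extent that a matrix cannot be simpler than its recovery level. It need not be any more complex, and any string of sufficient complexity yields such a matrix. We have not obtained both optimal constants of Theorem 3 in polynomial time, and we leave that question open.
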